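# Quantile Collapse near Interpolation: A Sharp Threshold for High-dimensional Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recent distributed screening method calibrates a control chart on quantile regressions that have almost as many variables as observations. We ask whether such fits depend on the quantile level at all. Over a wide range of levels they do not: the fit equals the lower or upper envelope of the data exactly. For Gaussian designs with $n^\gamma$ residual degrees of freedom and errors with enough moments, the fit equals the lower envelope up to a level that converges to $\sqrt{1-\gamma}/(1+\sqrt{1-\gamma})$. The number of negative residuals is asymptotically Poisson at this threshold and obeys an explicit law of large numbers beyond it. With bounded residual degrees of freedom, the whole passage from one envelope to the other occurs within $O(1/\log n)$ of the median, and the number of negative residuals has a binomial limit with a logistic parameter. This last result needs only $2+\epsilon$ moments of the design and none of the errors.

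**Keywords:** control chart, high-dimensional quantile regression, interpolation, phase transition, random linear program, universality.

## 1 Introduction

Quantile regression describes a response through a family of fits indexed by a level $\tau$. When data are split across machines, the local sample size $n$ can be close to the number $k$ of fitted variables. Zhang et al. (2023) [21] use this regime deliberately. They rank variables by applying the projection of Wang and Leng (2016) [19] to a pilot estimate, and fit nested models up to $k=n$. The last thirty decrements of the check loss then calibrate a Shewhart chart. Their theory concerns models much smaller than $n$. This leaves a basic question: does a fit with $m=n-k\ll n$ residual degrees of freedom still respond to $\tau$?

Existing results do not decide this. In fixed dimension the fit is piecewise constant in $\tau$ with $O_p(n\log n)$ breakpoints (Portnoy, 1991 [16]). Its extreme members have limits described by Poisson processes (Knight, 2001 [11]; Chernozhukov, 2005 [4]). The inequality of Koenker and Bassett (1978) [12] forces a negative residual once $\tau>k/n$, which says nothing when $k/n\to1$. In the proportional regime, Bai et al. (2021) [1] and Gibbs et al. (2025) [8] characterize and correct the coverage bias of the fit. Such averaged quantities do not reveal whether two fits coincide.

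The closest probabilistic work concerns random linear programs and null vectors. Bakhshi, Ostrowski and Tikhomirov [2] find the first-order optimal value of a one-sided program with independent entries. Our question requires knowing which individual constraints are active in a two-sided program whose cost depends on its constraints. Nguyen and Vu (2018) [14] show that the unit normal of a sub-Gaussian random hyperplane has largest entry of order $\sqrt{\log n/n}$, and that its coordinates are Gaussian up to an additive error $n^{-c}$. We need relative accuracy for events of probability $n^{-j}$. Gumbel laws at this scale were recently obtained for Wigner eigenvectors (Osman, 2026 [15]), which form a different ensemble.

Our contributions, which to our knowledge are new, are as follows.

(1) We show that quantile regression collapses exactly onto an envelope. For rotation-invariant designs we find the sharp threshold, the limit law at the threshold, and the number of negative residuals beyond it.

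(2) For bounded $m$ we find the transition law around the median. It is the same for all continuous i.i.d. designs with $2+\epsilon$ moments and all error vectors without ties.

(3) We deduce that the calibration of the chart in [21] is free of $\tau$ on each side of the median, and that its false alarm probability does not vanish.

Section 2 sets up the problem and Section 3 states the results. Section 4 evaluates the formulas, and Section 5 concludes. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Nearly saturated quantile regression

Let $Y=X\beta^*+\varepsilon$, where $X=(\mathbf 1,Z)$ is $n\times k$ and $m=n-k\ge1$. Throughout, $\varepsilon$ is independent of $X$ and has distinct entries. Put
$$s_\varepsilon=\|\varepsilon-\bar\varepsilon\mathbf 1\|,\qquad y=(\varepsilon-\bar\varepsilon\mathbf 1)/s_\varepsilon,\qquad \mathcal K=\ker X^\top .$$
With $\rho_\tau(t)=t\{\tau-I(t<0)\}$, the fit $\hat\beta(\tau)$ attains
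$$QL_k(\tau)=\min_\beta\sum_{i=1}^n\rho_\tau(Y_i-X_i^\top\beta).\tag{1}$$
Let $N(\tau)$ be its number of negative residuals. By linear programming duality [10],
$$QL_k(\tau)=s_\varepsilon\max\{y^\top u:\ u\in\mathcal K,\ \tau-1\le u_i\le\tau\}.\tag{2}$$

Under either design condition of Section 3, for $k\ge2$ and each given $\tau$, the following *general position* properties hold almost surely:

- any $k$ rows of $X$ are linearly independent;
- any $k+1$ rows of $(X,y)$ are linearly independent;
- no $u\in\mathcal K$ has more than $m$ coordinates in $\{\tau-1,\tau\}$.

For independent atomless entries, each failure is the vanishing of a nonzero polynomial. The properties depend on $X$ only through $\mathcal K$, whose law under Condition 1 is that of a Gaussian design.

Complementary slackness now shows that (1) and (2) have unique solutions and that exactly $m$ residuals are nonzero. Positive residuals correspond to $u_i=\tau$ and negative ones to $u_i=\tau-1$.

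### 2.2 Envelopes and collapse

The *lower envelope* $\hat\beta_-$ minimizes the sum of the residuals subject to all of them being nonnegative. It does not involve $\tau$. Let $\hat\tau_-$ be the supremum of the levels at which $\hat\beta_-$ solves (1).

If $\hat\beta_-$ is optimal at $\tau_0$ with dual solution $u$, then $(\tau/\tau_0)u$ certifies that it is the unique solution at every $\tau<\tau_0$. If no lower bound is active, the certificate also works slightly above $\tau_0$. Hence
$$\hat\beta(\tau)=\hat\beta_-\ \text{ for all }\tau<\hat\tau_-,\qquad\text{and}\qquad P(\hat\tau_->\tau)=P\{N(\tau)=0\}.\tag{3}$$
We call this *collapse*. Replacing $Y$ by $-Y$ and $\tau$ by $1-\tau$ defines the upper envelope and a level $\hat\tau_+\ge\hat\tau_-$ above which the fit equals it.

### 2.3 The nested fits of the screening algorithm

The algorithm of [21] ranks the $p\ge n$ variables by the absolute entries of $\mathbb X^\top(\mathbb X\mathbb X^\top)^{-1}\mathbb X\hat\beta_0$. Here $\mathbb X$ is the full local design and $\hat\beta_0$ comes from another machine. We keep the intercept in every model. Up to a constant factor, the chart monitors
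$$D_m(\tau)=QL_{n-m}(\tau)-QL_{n-m+1}(\tau),\qquad QL_n=0.$$
It signals when $D_m$ exceeds the mean of $D_1,\dots,D_{30}$ by a fixed multiple of their standard deviation.

## 3 Theoretical Results

**Condition 1** $X$ has full column rank, and $OX$ has the law of $X$ for every orthogonal $O$ with $O\mathbf 1=\mathbf 1$.

**Condition 2** The entries of $Z$ are i.i.d. copies of a fixed atomless variable $\xi$ with mean 0, variance 1 and $E|\xi|^{2+\epsilon}<\infty$ for some $\epsilon>0$.

**Condition 3** $m\to\infty$, $m\le n^{1-\delta_0}$ for some $\delta_0>0$, and $m\|y\|_\infty^2\log^2n\to0$ in probability.

Condition 1 holds for i.i.d. Gaussian rows with any mean and any nonsingular covariance. For such rows it also holds *after the data-dependent ranking of Section 2.3*, conditionally on that ranking. Indeed, $\mathbb X\mapsto O\mathbb X$ preserves both the law of $\mathbb X$ and its row space, and the row space and the pilot determine the ranking. Our results therefore apply to the algorithm itself whenever the retained variables contain the support of $\beta^*$.

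If $m=n^{\gamma+o(1)}$ with $0<\gamma<1$, Condition 3 holds for i.i.d. errors with a finite moment of order $\alpha>2/(1-\gamma)$, because then $\|y\|_\infty^2=o_p(n^{2/\alpha-1})$.

### 3.1 The sharp threshold for collapse

Let $\bar\Phi$ be the standard normal survival function, and define
$$\lambda_n(\tau)=n\,\bar\Phi\Big(\frac{1-\tau}{\tau}\,\bar\Phi^{-1}\big(\tfrac mn\big)\Big).$$

**Theorem 1.** *Assume Conditions 1 and 3, and let $\tau_n$ converge to a point of $(0,1/2)$.*

*(i) If $\lambda_n(\tau_n)\to\lambda\in[0,\infty)$, then $N(\tau_n)\xrightarrow{d}\mathrm{Poisson}(\lambda)$.*

*(ii) If $\lambda_n(\tau_n)\to\infty$, then $N(\tau_n)/\lambda_n(\tau_n)\xrightarrow{p}1$.*

The mechanism is that the dual coordinates behave like Gaussian variables clipped to $[\tau-1,\tau]$. Their scale adjusts so that the nearer bound is reached about $m$ times. The other bound is $(1-\tau)/\tau$ times farther away.

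**Corollary 1.** *Assume Conditions 1 and 3 with $m=n^{\gamma+o(1)}$ and $0<\gamma<1$. Then*
$$\hat\tau_-\xrightarrow{p}\tau_*=\frac{\sqrt{1-\gamma}}{1+\sqrt{1-\gamma}},\qquad \hat\tau_+\xrightarrow{p}1-\tau_*,\qquad \lambda_n(\hat\tau_-)\xrightarrow{d}\mathrm{Exp}(1).$$
*In particular, for fixed $\tau<1/2$,*
$$P\{\hat\beta(\tau)=\hat\beta_-\}\to\begin{cases}1,&\gamma<(1-2\tau)/(1-\tau)^2,\\0,&\gamma>(1-2\tau)/(1-\tau)^2.\end{cases}$$

*Proof.* The function $\lambda_n$ is continuous and increasing, and
$$\lambda_n(\tau)=n^{1-(1-\gamma)(1-\tau)^2/\tau^2+o(1)}.$$
For $t>0$ the solution of $\lambda_n(\tau_n)=t$ therefore tends to $\tau_*$. By (3) and Theorem 1, $P(\hat\tau_->\tau_n)\to e^{-t}$. All claims follow from this and symmetry. ∎

### 3.2 Universality for bounded residual degrees of freedom

**Theorem 2.** *Fix $m\ge1$ and assume Condition 1 or Condition 2. For every $x\in\mathbb R$,*
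$$N\Big(\frac12+\frac{x}{8\log n}\Big)\xrightarrow{d}\mathrm{Binomial}\Big(m,\frac1{1+e^{-x}}\Big).$$
*Consequently, $8\log n\,(\hat\tau_--1/2)$ converges in law to the minimum of $m$ independent standard logistic variables, and $8\log n\,(\hat\tau_+-1/2)$ to the maximum.*

Outside a window of width $O_p(1/\log n)$, the regression quantile process thus takes only two values. Cauchy errors are included.

### 3.3 Consequences for the control chart

**Corollary 2.** *Fix $M\ge31$. Consider the nested models formed by the leading columns of an $n\times(n-1)$ design that satisfies Condition 1 or 2. Suppose that the first $n-M$ columns contain the support of $\beta^*$.*

*(i) For each $\delta>0$, with probability tending to one, the vector $(D_m(\tau)/\tau)_{m\le M}$ is constant over $\tau\le1/2-\delta$, and $(D_m(\tau)/(1-\tau))_{m\le M}$ is constant over $\tau\ge1/2+\delta$.*

*(ii) For each $\tau\in(0,1)$, with $\zeta_j$ i.i.d. standard normal,*
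$$\frac{\sqrt{2\log n}}{\min(\tau,1-\tau)\,s_\varepsilon}\,\big(QL_{n-m}(\tau)\big)_{m\le M}\xrightarrow{d}\Big(\sqrt{\zeta_1^2+\dots+\zeta_m^2}\Big)_{m\le M}.$$

The chart is scale invariant, so by (i) its first $M$ decisions coincide at all levels $\tau\le1/2-\delta$. By (ii), its probability of a false alarm at step 31 has a limit that is free of $\tau$, the errors and the design law. The limit is positive because $\zeta_{31}$ is unbounded and independent of the first thirty variables.

## 4 Numerical Illustration

The simulations of [21] include $\tau=0.3$. For this level the critical exponent in Corollary 1 is $40/49$, so collapse persists up to about $n^{0.816}$ residual degrees of freedom. For $m=30$ and their local sample sizes $n=250$, $500$ and $1000$, the values of $\lambda_n(0.3)$ are about $0.76$, $0.07$ and $0.006$. These are evaluations of the asymptotic formula, not simulation results. They suggest that collapse matters at ordinary sample sizes.

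## 5 Conclusion

Near interpolation, quantile regression returns an envelope of the data over an explicit range of levels. We have located the boundary of this range and found its fluctuations. Theorem 1 is proved only for rotation-invariant designs and errors satisfying Condition 3. We have not determined the threshold for other designs or heavier-tailed errors when $m\to\infty$. Under Condition 2, the columns must be chosen independently of the local design.

## A Technical Proofs

We condition on $\varepsilon$ and treat $y$ as deterministic. For Condition 3 this is justified by passing to almost surely convergent subsequences. The constants $c,C>0$ may change from line to line, and $P_E$ denotes orthogonal projection onto $E$.

### A.1 Lemmas and Proofs

#### A.1.1 Relaxations of the dual program

Assume the conditions of Theorem 1. Write $\tau=\tau_n$ and $\ell=\log(n/m)$. Since $\mathcal K$ is a uniform $m$-dimensional subspace of $\mathbf 1^\perp$, we may write $u=HGv$, where $H=I-\mathbf 1\mathbf 1^\top/n$ and $G$ is an $n\times m$ standard Gaussian matrix.

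A *relaxation* is obtained from (2) by deleting any of the lower bounds and $o_p(n)$ of the upper bounds, chosen independently of $G$. Program (2) is itself a relaxation.

**Lemma 1.** *With probability tending to one, a relaxation has a bounded feasible set. Its solution satisfies $\sigma:=\|v\|=(1+o_p(1))\tau/\sqrt{2\ell}$.*

This is a variant of the first-order estimate in [2].

*Proof.* Centering changes each coordinate of $Gv$ by at most $\|G^\top\mathbf 1\|\|v\|/n=o_p(1)\|v\|$.

Let $S$ consist of the vectors $\mathbf 1_B/m$, where $B$ ranges over the $m$-sets of indices whose upper bounds are retained. Gordon's inequality [9] gives, for $h\sim N(0,I_n)$,
$$E\min_{\|v\|=1}\max_{w\in S}w^\top Gv\ \ge\ E\max_{w\in S}w^\top h-1=(1+o(1))\sqrt{2\ell}.$$
The min-max is $m^{-1/2}$-Lipschitz in $G$. By Gaussian concentration, every feasible $v$ has $\|v\|\le(1+o_p(1))\tau/\sqrt{2\ell}$.

Conversely, $P(\|G_B\|>2\sqrt m+t)\le e^{-t^2/2}$ for each $m$-set $B$, and there are at most $e^{m(\ell+1)}$ such sets. Hence $\max_B\|G_B\|\le(1+o_p(1))\sqrt{2m\ell}$. A vertex has $m$ coordinates of modulus at least $\tau$, which gives the matching lower bound. ∎

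By general position, the solution is unique and has exactly $m$ active bounds, all with nonzero multipliers. The optimality conditions then give the following fact.

**(R)** If $\mathcal P'$ arises from $\mathcal P$ by deleting further bounds, its solution satisfies those bounds if and only if none of them is active in $\mathcal P$. In that case the two solutions coincide.

**Lemma 2.** *Let a relaxation $\mathcal P$ have solution $u=HGv$, active index set $B$ and $\sigma=\|v\|$. Let $\mathcal C$ be a set of its deleted bounds, chosen independently of $G$. Let $n_+$ and $n_-$ count the upper and lower bounds in $\mathcal C$ whose indices lie outside $B$. Then*
$$P(u\text{ satisfies }\mathcal C\mid\mathcal P,\mathcal C,B,\sigma)=\exp\Big\{-n_+\bar\Phi\Big(\frac\tau\sigma\Big)-n_-\bar\Phi\Big(\frac{1-\tau}\sigma\Big)\Big\}+o_p(1).$$

*Proof.* **Step 1: the exact conditional law.** Fix a candidate set $B$ and candidate boundary values $u_B$. Put $J=B^c$ and condition on $(G_B,G^\top\mathbf 1,G^\top y)$. These variables determine the candidate vertex $v$ and the signs of its multipliers. If the signs are correct, the candidate is optimal exactly when $u_i\in\mathcal I_i$ for all $i\in J$, where $\mathcal I_i\supset[\tau-1,\tau]$ is the interval allowed by $\mathcal P$.

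Let $\Pi$ project $\mathbb R^J$ onto $\mathcal D=\mathrm{span}(\mathbf 1_J,y_J)$. The conditioning determines $\mu=\Pi u_J$ and is independent of $(I-\Pi)G_J$. Given also that the candidate is optimal,
$$u_J\sim N\big(\mu,\sigma^2(I-\Pi)\big)\ \text{ conditioned on }\ \textstyle\prod_{i\in J}\mathcal I_i.\tag{4}$$

By Condition 3, the Gram matrix of $(\mathbf 1_J/\sqrt n,\,y_J)$ tends to $I_2$ uniformly in $B$. Since $\|y\|_\infty\ge n^{-1/2}$, it follows that $\|\Pi e_i\|\le3\|y\|_\infty$. The identities $\mathbf 1^\top u=0$ and $y^\top u=y^\top Gv$ give
$$\|\mu\|\le2\big(m/\sqrt n+\sigma\|G^\top y\|+m\|y\|_\infty\big)=o_p(\sqrt m).$$
We may therefore restrict to conditioning values with $\|\mu\|\le\sqrt m$ and $\sigma\sim\tau/\sqrt{2\ell}$. The estimates below are uniform over these values.

**Step 2: tilting.** We use the classical device for conditioned exponential families [5]. For $\nu\in\mathcal D$, let $Q_\nu$ be the law of independent variables $x_i\sim N(\nu_i,\sigma^2)$, each conditioned on $\mathcal I_i$. For every such $\nu$, the law (4) is $Q_\nu$ conditioned on $\Pi x=\mu$.

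If $\|\nu\|\le2\sqrt m$, then $\|\nu\|_\infty\le6\sqrt m\|y\|_\infty=o(\sigma^2)$. The truncation points are then at least $(1-o(1))\sqrt{2\ell}$ standard deviations from $\nu_i$, so
$$\mathrm{Var}_\nu(x_i)\sim\sigma^2,\qquad \|E_\nu x-\nu\|\le\sqrt n\,(m/n)\,n^{o(1)}\le\sqrt m.$$
The continuous map $\nu\mapsto\mu-\Pi(E_\nu x-\nu)$ thus sends the ball of radius $2\sqrt m$ in $\mathcal D$ into itself. Brouwer's theorem gives a $\nu$ in this ball with $\Pi E_\nu x=\mu$.

Because $\|\nu\|_\infty=o(\sigma^2)$, a deleted upper bound is violated under $Q_\nu$ with probability $(1+o(1))\bar\Phi(\tau/\sigma)$. For a deleted lower bound the probability is $(1+o(1))\bar\Phi((1-\tau)/\sigma)$. In both cases the part with $|x_i|>2$ is relatively negligible.

**Step 3: removing the conditioning.** Take $I\subset J$ of fixed size. Let $f$ be the $Q_\nu$-density on $\mathcal D$ of $\sum_{i\in J\setminus I}x_i\Pi e_i$. It is log-concave with covariance $(1+o(1))\sigma^2I_2$. The density of $x_I$ under (4), relative to its law under $Q_\nu$, is proportional to
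$$f\Big(\mu-\sum_{i\in I}x_i\Pi e_i\Big).$$
For $x_I\in[-2,2]^I$, the argument lies within $O(\|y\|_\infty)=o(\sigma)$ of the mean of $f$.

An isotropic log-concave density $f_0$ on $\mathbb R^2$ satisfies $\sup f_0\le Cf_0(0)$, and $|\log\{f_0(z)/f_0(0)\}|\le C\|z\|$ for $\|z\|\le1/9$ [13, Theorem 5.14]. Hence the relative density is bounded, and equals $1+o(1)$ on $[-2,2]^I$.

The probability that all coordinates in $I$ violate $\mathcal C$ is therefore $1+o(1)$ times the product of the probabilities in Step 2. When the sum of those probabilities is bounded, the number of violations has asymptotically Poisson factorial moments, which proves the formula. When the sum diverges, apply this conclusion to subfamilies whose sums tend to an arbitrarily large constant. ∎

#### A.1.2 Null spaces of general designs

Now assume Condition 2 and fix $m$. We write *w.o.p.* for "with probability $1-O(n^{-D})$ for every $D$". Put $r=\lceil e^{\sqrt{\log n}}\rceil$, which is $n^{o(1)}$ but exceeds every power of $\log n$.

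Let the columns of $A/\sqrt n$ be a uniformly random orthonormal basis of $\mathcal K$. The rows $a_1,\dots,a_n\in\mathbb R^m$ of $A$ are exchangeable.

The projection argument in Lemma 3 and the reduction to $r$ rows in Lemma 4 follow Tao and Vu [18] and Nguyen and Vu [14]. The additional points are the heavy tails, the intercept and the relative error bound.

**Lemma 3.** *Let $z_1,\dots,z_{n'}$ be i.i.d. vectors whose coordinates are independent copies of $\xi$, except that the first coordinate may equal 1. Let $E$ be a fixed subspace such that, almost surely, any $n'-d$ of the $z_j$ form a basis modulo $E$. Put $K=\{b:\sum b_jz_j\in E\}$. For integers $R$ with $4d\le R\le n'$,*
$$P\big(\max_j\|P_Ke_j\|>CR\sqrt{d/n'}\big)\le Cn'e^{-cR}.$$

*Proof.* We first show that any fixed orthogonal projection $P_0$ of rank at least $R/2$ satisfies
$$P(\|P_0z_1\|\le c\sqrt R)\le Ce^{-cR}.\tag{5}$$
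Let $\Delta=z_1-z_2$. Then $P(\|P_0z_1\|\le t)^2\le P(\|P_0\Delta\|\le2t)$. Choose $C_0$ so that $C_0^{-1}\le|\Delta_i|\le C_0$ has positive probability, and let $S_0$ be the set of such coordinates.

By Chernoff's bound, $\sum_{i\in S_0}(P_0)_{ii}\ge cR$ except with probability $Ce^{-cR}$. Condition on all $|\Delta_i|$ and on the signs outside $S_0$. Then $\|P_0\Delta\|$ is a convex $C_0$-Lipschitz function of independent signs, with second moment at least $cR$. Such a function is sub-Gaussian about its median with constant $O(C_0)$ [17], and (5) follows.

Now let $P_1$ project onto the orthogonal complement of $E+\mathrm{span}(z_j:j>R)$. Its rank is $R-d$. Call $j\in\{2,\dots,R\}$ *bad* if $\|P_1z_j\|^2>C_1R$ or $\|P_Ke_j\|^2>C_1d/n'$.

Any $l$ given indices are all bad in the first way with probability at most $C_1^{-l}$, by Markov's inequality and conditional independence. The same bound holds for the second way, by exchangeability and $\sum_j\|P_Ke_j\|^2=d$. For any $\delta>0$ and large $C_1$, there are thus at most $\delta R$ bad indices, except with probability $2e^{-R}$.

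For $S\subset\{2,\dots,R\}$ with $|S|\le\delta R$, let $P_S$ project out the vectors $z_j$, $j\in S$, as well. For small $\delta$, (5) and a union bound give $\|P_Sz_1\|\ge c\sqrt R$ for all such $S$, except with probability $Ce^{-cR}$. Take $S$ to be the bad set. For every unit $b\in K$,
$$c\sqrt R\,|b_1|\le\sum_{2\le j\le R,\ j\notin S}|b_j|\,\|P_1z_j\|\le C_1R\sqrt{dR/n'}.$$
A union bound over coordinates completes the proof. ∎

Applying Lemma 3 to the rows of $X$, with $R=\lceil\log^2n\rceil$, gives
$$\max_i\|a_i\|\le C\log^2n\quad\text{w.o.p.}\tag{6}$$

**Lemma 4.** *On an enlarged probability space there is an event $\mathcal B$ with $P(\mathcal B)\le n^{-c}$ and the following properties.*

*(i) Conditionally on $\mathcal B^c$, the rows $a_1,\dots,a_r$ can be coupled with i.i.d. $N(0,I_m)$ vectors $g_i$ so that $\max_{i\le r}\|a_i-g_i\|\le r^{-1/4}$ w.o.p.*

*(ii) For fixed $j$ and $t_n\sim\sqrt{2\log n}$, we have $P(\mathcal B,\ \min_{i\le j}\|a_i\|\ge t_n)=o(n^{-j})$.*

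*Proof.* **Step 1: reduction to $r$ rows.** Put $I=\{1,\dots,r\}$, $\mathcal K_I=\{u_I:u\in\mathcal K\}$ and $U=A_I(A_I^\top A_I)^{-1/2}$. Given $X$, the matrix $U$ is a uniform orthonormal basis of $\mathcal K_I$. By (6) and Hoeffding's inequality for sampling without replacement, $A_I^\top A_I/r=I_m+O(r^{-2/5})$ w.o.p. Hence
$$\max_{i\le r}\|a_i-\sqrt r\,U_i\|\le r^{-1/3}\quad\text{w.o.p.}\tag{7}$$

Condition on $Z_{I^c}$. Let $\Psi$ be an orthonormal basis of the $(r-m)$-dimensional space $\{b:Z_{I^c}b\in\mathrm{span}(\mathbf 1)\}$, and write $Z_{I^c}\Psi=\mathbf 1\kappa^\top$. A vector $u_I$ lies in $\mathcal K_I$ exactly when $X_I^\top u_I\perp\ker X_{I^c}$. Therefore
$$\mathcal K_I=\ker(Z_I\Psi-\mathbf 1\kappa^\top)^\top .$$
Lemma 3, applied to the columns of $Z_{I^c}$ with $R=4r$, shows that the rows of $\Psi$ have norm at most $n^{-1/2+o(1)}$ w.o.p.

**Step 2: Gaussian approximation.** Choose $\eta>0$ with $(2+\epsilon)(1/2-\eta)>1$. The number $L$ of entries of $Z_I$ exceeding $n^{1/2-\eta}$ in modulus satisfies $P(L\ge l)\le n^{-cl}$. Replace these entries by independent draws of $\xi$ conditioned not to exceed that level. The resulting matrix $Z'$ has i.i.d. entries and is independent of the replaced positions.

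We use Zaitsev's theorem [20]. A sum of independent centered vectors in $\mathbb R^d$, each of norm at most $\beta$, can be coupled with a Gaussian vector of the same covariance so that their distance exceeds $t$ with probability at most $Cd^{5/2}\exp\{-t/(Cd^{5/2}\beta)\}$.

Apply this to each centered row of $Z'\Psi$, with $\beta=n^{-\eta+o(1)}$. Up to a scalar factor,
$$Z'\Psi-\mathbf 1\kappa^\top=\Gamma_0+\mathbf 1\kappa'^\top+\mathcal E,\qquad\|\mathcal E\|\le\delta:=n^{-\eta/2}\quad\text{w.o.p.}$$
Here $\kappa'$ is determined by $Z_{I^c}$, and $\Gamma_0$ is standard Gaussian and independent of $Z_{I^c}$ and of the replaced positions.

Choose the basis $\Psi$ in advance so that $\kappa'=he_1$ with $h\ge0$, and divide the first column by $\sqrt{1+h^2}$. The matrix becomes $(w,\Gamma)$ plus an error of norm at most $\delta$, where $\Gamma$ is standard Gaussian and independent of $w$. Whatever the value of $h$, w.o.p.
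$$\|w\|\ge\sqrt r/2,\qquad\|w\|_\infty\le2\log n,\qquad\|\Gamma\|\le3\sqrt r.\tag{8}$$

**Step 3: a uniform subspace that almost contains $\mathcal K_I$.** Suppose first that $L=0$. Let $F$ be the orthogonal complement in $w^\perp$ of the left singular vectors of $P_{w^\perp}\Gamma$ with singular value above $\sqrt\delta$. A unit $u\in\mathcal K_I$ has $|w^\top u|\le\delta$ and $\|\Gamma^\top u\|\le\delta$. By (8), $\|\Gamma^\top P_{w^\perp}u\|\le7\delta$, and so w.o.p.
$$\mathrm{dist}(u,F)\le9\sqrt\delta\quad\text{for all unit }u\in\mathcal K_I.\tag{9}$$

Suppose next that $L\ge1$. Let $Q$ be an orthonormal basis of the vectors $q$ for which $\Psi(0,q^\top)^\top$ vanishes at every column index containing a replaced entry. This space has codimension at most $L$, and $\|(\Gamma Q)^\top u\|\le\delta$ for unit $u\in\mathcal K_I$. Let $F$ be the orthogonal complement in $\mathbb R^r$ of the left singular vectors of $\Gamma Q$ with singular value above $\sqrt\delta$. Again (9) holds.

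Given $Z_{I^c}$, $w$, the replaced positions and $\dim F$, the subspace $F$ is uniformly distributed in $w^\perp$ or in $\mathbb R^r$, respectively.

To bound its dimension, consider a Gaussian matrix with at most $r$ columns and at least as many rows as columns. It has $l$ singular values below $\sqrt\delta$ with probability at most $(r^{3/2}\sqrt\delta)^l$. To see this, take a maximal minor of a basis of the corresponding right singular subspace. This yields a basis with entries bounded by 1 that restricts to the identity on some $l$ coordinates. Each of those $l$ columns then lies within $\sqrt{r\delta}$ of the span of the columns outside that set. Conditional independence and a union bound give the estimate.

Put $\mathcal B=\{\dim F>m\}$. Then $P(\mathcal B)\le n^{-c}$, and for every $D$ there is a constant $l$ with $P(\dim F>l)=O(n^{-D})$.

**Step 4: conclusion.** For fixed $l$, a uniform $l$-frame in $w^\perp$ or $\mathbb R^r$ is obtained by projecting and orthonormalizing an $r\times l$ Gaussian matrix. By (8), its rows multiplied by $\sqrt r$ lie within $r^{-1/3}$ of the Gaussian rows w.o.p.

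On $\mathcal B^c$, (9) gives an isometry from $\mathcal K_I$ onto $F$ that moves unit vectors by $O(\sqrt\delta)$. It maps $U$ to a uniform $m$-frame in $w^\perp$. Together with (7), this proves (i).

On $\mathcal B$, (7) and (9) give $\|a_i\|\le\sqrt r\|P_Fe_i\|+o(1)$ w.o.p. The Gaussian representation then bounds the probability in (ii) by
$$P(\mathcal B)\,n^{-j+o(1)}+O(n^{-j-1})=o(n^{-j}).\qquad∎$$

### A.2 Proofs of Theorems

#### Proof of Theorem 1

The idea of comparing active constraints with violated constraints under random deletion comes from the sampling lemma for linear programs [7]. For i.i.d. constraints and a fixed cost, Step 1 below has an exact counterpart in the Beta law of Campi and Garatti [3]. Here Lemma 2 takes the place of independence.

**Step 1: the scale.** We show that every relaxation $\mathcal P$ satisfies
$$\Lambda:=(n/m)\,\bar\Phi(\tau/\sigma)\xrightarrow{p}1.\tag{10}$$
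Fix $t>0$, and put each index in a set $T$ independently with probability $t/m$. Deleting all bounds indexed by $T$ gives a relaxation $\mathcal P'$, whose quantities we mark with a prime.

The set $T$ misses the active set of $\mathcal P$ with probability $(1-t/m)^m\to e^{-t}$, independently of $\Lambda$. Apply Lemma 2 to $\mathcal P'$ and the newly deleted bounds. Here $n_+=(1+o_p(1))tn/m$. The lower bounds contribute a vanishing fraction of the exponent, because $\lim\tau<1/2$ and $\sigma'\to0$. By (R), for every interval $S$,
$$e^{-t}P(\Lambda\in S)=E\{e^{-t\Lambda'}I(\Lambda'\in S)\}+o(1).\tag{11}$$

Taking $S=(1+\delta,\infty)$ gives $\limsup P(\Lambda>1+\delta)\le e^{-t\delta}$. Since $t$ is arbitrary, $\Lambda\le1+o_p(1)$ for every relaxation, including $\mathcal P'$.

Now take $t=1$. With $S=\mathbb R$, (11) gives $Ee^{-\Lambda'}\to e^{-1}$, which forces $\Lambda'\xrightarrow{p}1$. With $S=[0,1-\delta)$, it then gives $P(\Lambda<1-\delta)\to0$. This proves (10).

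Put $z=\bar\Phi^{-1}(m/n)$. By Mills' ratio, (10) implies $\tau/\sigma=z+o_p(1/z)$. Hence every relaxation satisfies
$$\bar\Phi\big((1-\tau)/\sigma\big)=(1+o_p(1))\,\lambda_n/n,\qquad\lambda_n=\lambda_n(\tau_n).\tag{12}$$

**Step 2: the generating function.** Let $p_n\in(0,1]$ satisfy $p_n\lambda_n\to t<\infty$ and $np_n\to\infty$. Delete each lower bound of (2) independently with probability $p_n$, and let $T$ be the set of deleted indices. Let $\mathcal A$ be the event that the relaxed solution satisfies the deleted bounds. By (R), $P(\mathcal A)=E(1-p_n)^{N(\tau)}$.

Let $B'$ be the relaxed active set. By Lemma 2 and (12), the conditional probability of $\mathcal A$ is
$$\exp\{-|T\setminus B'|\,\lambda_n/n\}+o_p(1)\ \ge\ e^{-t}-o_p(1).\tag{13}$$
On $\mathcal A$, the set $B'$ is the original active set, which is independent of $T$. Thus
$$P(\mathcal A,\ |T\cap B'|>\delta np_n)\le m/(\delta n)\to0.$$
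The lower bound in (13) then shows that $|T\cap B'|=o_p(np_n)$ unconditionally. Substituting this into (13) gives
$$E(1-p_n)^{N(\tau)}\to e^{-t}.$$

For (i), take $p_n=p$ constant, which gives the Poisson generating function. For (ii), take $p_n=1-e^{-t/\lambda_n}$, and note that $np_n\to\infty$ because $\lambda_n\le m$. Then $Ee^{-tN(\tau)/\lambda_n}\to e^{-t}$ for every $t>0$. ∎

#### Proof of Theorem 2

Under Condition 1, $\mathcal K$ has the same law as for a Gaussian design, so it suffices to treat Condition 2. Write $\tau=1/2+x/(8\log n)$.

**Step 1: the cost is almost independent of the constraints.** By exchangeability we may replace $y_i$ by $y_{\pi(i)}$, where $\pi$ is an independent uniform permutation. With $u=Av$, program (2) becomes
$$\max\{\omega^\top v:\ \tau-1\le a_i^\top v\le\tau\},\qquad\omega=\sum_iy_{\pi(i)}a_i.$$

Let $d_j$ be the quadratic Wasserstein distance between $N(0,I_m)$ and the empirical law of $a_1,\dots,a_j$. Convexity and exchangeability give $Ed_n^2\le Ed_r^2$. For a Gaussian sample of size $j$, the corresponding expectation is at most $Cj^{-c}$ [6]. Lemma 4(i), (6) and the deterministic bound $\|a_i\|^2\le n$ therefore give $Ed_n^2\le Cr^{-c}$.

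Consequently, an independent Gaussian sample $g_1,\dots,g_n$ has an optimal matching $\psi$ with
$$E\,n^{-1}\sum_i\|a_i-g_{\psi(i)}\|^2\le Cr^{-c}.$$
Put $\omega^*=\sum_iy_{\pi(i)}g_{\psi(i)}$. The permutation $\pi\psi^{-1}$ is uniform and independent of $(X,A,g)$. Hence $\omega^*\sim N(0,I_m)$ is independent of $(X,A)$. Since $y$ is centered and has unit norm, the variance formula for permutation statistics gives
$$E\|\omega-\omega^*\|^2\le\frac1{n-1}E\sum_i\|a_i-g_{\psi(i)}\|^2\le Cr^{-c}.\tag{14}$$

Rotate $\mathbb R^m$ so that $\omega^*$ points along $e_1$. This preserves the law of $A$. A further rotation makes $\omega$ point along $e_1$, and by (6) and (14) it moves all rows by $o_p(\log^{-2}n)$.

**Step 2: the Poisson limit.** Let $b=\bar\Phi^{-1}(1/n)$, $\tau^+=\tau$ and $\tau^-=1-\tau$. Write $a_i=(a_{i1},a_i')$, and associate with row $i$ the two marked points
$$(t_i^\pm,s_i^\pm)=\Big(b\Big\{\frac{\pm a_{i1}}{2\tau^\pm}-b\Big\},\ \frac{\pm a_i'}{2\tau^\pm}\Big)\in\mathbb R\times\mathbb R^{m-1}.$$
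The optimum has $v_1>0$. Writing $v=v_1(1,\theta/b)$ shows that the optimal value is
$$\frac{\|\omega\|}{2\{b+\min_\theta h_n(\theta)/b\}},\qquad h_n(\theta)=\max_{i,\pm}\,(t_i^\pm+\theta^\top s_i^\pm).\tag{15}$$
The negative residuals correspond to the points of mark "$-$" that are active at the minimizer. For $m=1$, the variables $\theta$ and $s$ are absent.

Put $R_K=\{(t,s):t+K\|s\|\ge-K\}$. We have $2\tau^\pm b=b\pm(x/2+o(1))/b$. Also, with $\phi$ the normal density, $n\phi(b+t/b)/b$ tends to $e^{-t}$ and is at most $Ce^{-t}$. For a Gaussian row, dominated convergence shows that $n$ times the law of its point of mark $\pm$ converges on $R_K$ to the finite measure
$$e^{\mp x/2}\,e^{-t}\,dt\otimes N(0,I_{m-1}).\tag{16}$$

A row with a point in $R_K$ has norm at least $(1-o(1))b$. A row with two points there has norm at least $cb^2$, which for a Gaussian row has probability $O(n^{-D})$ for every $D$. Moving a row by $o(\log^{-2}n)$ moves its points by $o(1)$.

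Now consider the probability that $j$ specified rows have points in specified continuity subsets of $R_K$. By Lemma 4(ii), the contribution of $\mathcal B$ is $o(n^{-j})$. By Lemma 4(i), the contribution of $\mathcal B^c$ equals the Gaussian probability up to $o(n^{-j})$. The same argument shows that, with probability tending to one, no row contributes two points.

By exchangeability, all factorial moments converge. So on each $R_K$ the point process converges to the Poisson process with intensity (16). The small final rotation in Step 1 does not affect this limit.

**Step 3: the limiting program.** We pass to the limit as in [11] and [4]. In the Poisson process, $h(\theta)=\max(t+\theta^\top s)$ is locally a maximum of finitely many affine functions. It is coercive, because the origin is interior to the convex hull of finitely many of the slopes. By absolute continuity, it has a unique minimizer $\theta^*$. Exactly $m$ points are active there, and the origin is interior to the convex hull of their slopes.

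This configuration is stable under small perturbations. If $K>\|\theta^*\|+|h(\theta^*)|+1$, no point outside $R_K$ can be active near $\theta^*$. Letting $K\to\infty$, we conclude that the active marks converge in law and that $\min h_n=O_p(1)$.

Under (16), the marks are i.i.d. and independent of the positions, and "$-$" has probability $1/(1+e^{-x})$. The active points are determined by the positions alone. This proves the binomial limit. The laws of $\hat\tau_\pm$ follow from (3) and symmetry. ∎

#### Proof of Corollary 2

Under Condition 1, the nested null spaces have the same joint law as for a Gaussian design. So again we assume Condition 2.

Below $\hat\tau_-$ the loss is proportional to $\tau$, and above $\hat\tau_+$ it is proportional to $1-\tau$. Theorem 2, applied to each of the $M$ models, gives (i).

Between these two levels, $|\rho_\tau-\rho_{1/2}|\le|2\tau-1|\rho_{1/2}$ and $|2\tau-1|=o_p(1)$. Together with (15), this gives
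$$QL_{n-m}(\tau)=(1+o_p(1))\,2\min(\tau,1-\tau)\,QL_{n-m}(\tfrac12)=(1+o_p(1))\min(\tau,1-\tau)\,s_\varepsilon\frac{\sqrt n\,\|P_{\mathcal K_m}y\|}{\sqrt{2\log n}},$$
where $\mathcal K_1\subset\dots\subset\mathcal K_M$ are the null spaces.

Apply Step 1 of the previous proof to $\mathcal K_M$. Then $\sqrt n\|P_{\mathcal K_m}y\|=\|P_m\omega\|$, where the $P_m$ are nested projections of rank $m$ in $\mathbb R^M$, determined by the design and $A$. By (14), $\omega$ is within $o_p(1)$ of a standard Gaussian vector independent of these projections. This proves (ii). ∎
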